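# Forecast Limits for Online Control of Energy-Harvesting Wireless Networks with Leaky Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma, Zhang and Zhou bounded the utility gap between a Lyapunov controller and the clairvoyant optimum in energy-harvesting networks whose batteries retain a fraction $\eta<1$ of their content per slot. We study how far any controller can reduce this gap, even one that knows the statistics and sees the next $L$ slots exactly. Data buffers are unrestricted, and harvests and channels are i.i.d. or finite-state Markov.

For orthogonal links with concave rates, the gap is $O(\eta^L)$. If each link's marginal rate varies by at most a factor $\kappa$, the gap is zero once $L+1\ge L^*:=\ln\kappa/\ln(1/\eta)$. This threshold is asymptotically sharp: on a two-state i.i.d. link, a window that falls short of $L^*$ by a fixed fraction $\theta$ leaves a gap of exact order $\theta^2\sqrt{1-\eta}$ as $\eta\to1$.

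With interference, no finite window suffices, even for two links. When all parameters other than the battery capacity are bounded, the worst-case gap has order $1/L$ over i.i.d. environments with $\eta$ fixed. Over Markov environments it has order $\min\{1,1/((1-\eta)L)\}$, uniformly in $\eta\ge1/2$. The last bound comes from a construction in which two leaky batteries that never exchange energy act as one lossless battery.

## I. Introduction

An energy-harvesting (EH) node must decide in every slot how much energy to keep for an unknown future. When its battery leaks, keeping energy has a cost that no increase in capacity removes.

Huang and Neely [2] showed that Lyapunov control is nearly optimal for EH networks with large ideal batteries. Wang, Ma, Zhang and Zhou [1] combined this method with the storage analysis of [3] to handle imperfect batteries. Their bound on the gap to the clairvoyant optimum is at best of order $\sqrt{1-\eta}$, where $\eta$ is the storage efficiency. They observe that their algorithm may therefore fail to be asymptotically optimal [1, Remark 4], but they give no converse.

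The natural remedy is a forecast. Leakage erases stored energy in about $1/(1-\eta)$ slots, so one might expect the gap to fall geometrically once the window is longer than that. We show that the two channel models in [1] give opposite answers.

- For **orthogonal links** with concave rates, the expectation is correct. If marginal rates are also bounded away from zero, the gap vanishes at an explicit window length $L^*$. On a two-state link we find the order of the gap at every fixed fraction of $L^*$. There, such shorter forecasts improve the bound of [1] by only a constant factor.
- For **interfering links**, the expectation is wrong. Each battery forgets its past, but the network can carry a decision forward for arbitrarily long. The worst-case gap decays only as $1/L$, where the hard environment is chosen according to $L$.

Lookahead for a single EH link with a lossless battery was studied in [4]. Finite forecast horizons are classical in inventory theory [5] and have been developed for energy storage in [6], [7]. In particular, [7] gives a test for a given price sequence and an example with no finite horizon. Our Lemma 3 belongs to this line of work. Upper bounds of order $1/L$ are familiar from online optimization with switching costs [8], and our frame-based drift argument follows [2], [9].

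Recent lower bounds for storage concern regret against fixed policies under adversarial costs [10], and finite-horizon trading with lossless storage [11]. Testing one online decision against two possible futures is a standard device; see, e.g., [12]. Our main contributions are Propositions 2, 4 and 5. To our knowledge, they are the first tight lower bounds on the value of forecasts in leaky EH networks.

Section II gives the models. Section III states the results, Section IV evaluates them numerically, and Section V concludes. Proofs are in the Appendix.

## II. System Models

### A. Network and Transmission Model

We use the model of [1]. There are $N$ nodes and a set $\mathcal L$ of directed links, with in- and out-degrees at most $d_{\max}$. Given the channel state $\boldsymbol S(t)$ and the nonnegative link powers $\boldsymbol P(t)$, link $[n,m]$ offers the rate $\mu_{[n,m]}(\boldsymbol S(t),\boldsymbol P(t))\in[0,\mu_{\max}]$. Rates are continuous in the powers. They satisfy the two properties of [1], stated here in the form used in its proofs.

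**Property 1.** Switching off link $[n,m]$ lowers no other rate, and lowers its own rate by at most $\delta_1P_{[n,m]}$.

**Property 2.** Spreading extra power $\Delta$ evenly over a node's outgoing links lowers none of their rates. The decreases on the other links total at most $\delta_2\Delta$.

Node $n$ admits $R_n^c(t)\in[0,R_{\max}]$ units of data for destination $c$. Each link rate is divided among the destinations, and the backlogs satisfy

$$Q_n^c(t+1)\le\Big[Q_n^c(t)-\sum_m\mu^c_{[n,m]}(t)\Big]^++\sum_m\mu^c_{[m,n]}(t)+R_n^c(t),\tag{1}$$

with $Q_n^c(0)=0$ and $Q_c^c\equiv0$. Data are never dropped, and a link carries at most its offered rate.

### B. Imperfect Battery Model

Let $E_n(t)$, $e_n(t)$, $E_{\max}$ and $\xi$ be the battery level, harvest, capacity and (dis-)charging efficiency of [1], and let $0<\eta<1$. We remove $\xi$ by setting

$$x_n=\xi\eta E_n,\qquad a_n=\xi^2\eta e_n\in[0,a_{\max}],\qquad X=\xi\eta E_{\max}.$$

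With $P_n=\sum_mP_{[n,m]}$ and $x_n(0)=0$, the battery constraints become

$$P_n(t)\le\min\{x_n(t),P_{\max}\},\qquad x_n(t+1)=\eta\big(x_n(t)-P_n(t)\big)+a_n(t)\le X.\tag{2}$$

Nodes without outgoing links harvest nothing. The two standing conditions of [1] read

$$a_{\max}\le(1-\eta)X+\eta P_{\max},\qquad X\ge\eta P_{\max}+a_{\max}.\tag{3}$$

Under (3), the choice $P_n=\min\{x_n,P_{\max}\}$ is always feasible. Moreover, $x_n(t)\le\bar X:=\min\{X,a_{\max}/(1-\eta)\}$ for all $t$.

### C. Utility Maximization with Forecasts

The *environment* $\omega(t)=(\boldsymbol a(t),\boldsymbol S(t))$ is a stationary, irreducible, aperiodic finite-state Markov chain, as in [1, Remark 5]. This includes the i.i.d. case. Distinct channel states may have the same rate function.

A policy is feasible if it obeys the constraints above and $\mathbb E\{Q_n^c(t)\}/t\to0$. Its utility is

$$\liminf_{T\to\infty}\sum_{n,c}U_n^c\Big(\frac1T\sum_{t<T}\mathbb E\{R_n^c(t)\}\Big),$$

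where each $U_n^c$ is increasing and concave, with derivative at most $g_{\max}$.

Let $U^{opt}$ be the supremum over clairvoyant policies, which know the entire realization. Let $U_L$ be the supremum over possibly randomized policies that know the law of the environment and, in slot $t$, the states $\omega(0),\dots,\omega(t+L)$. We study the smallest achievable gap

$$G(L):=U^{opt}-U_L,$$

which is nonincreasing in $L$.

All our examples have single-hop flows with $U(r)=\ln(1+r)$, $R_{\max}=\mu_{\max}$, $P_{\max}=1$, $a_{\max}\le1$, and any $X\ge2/(1-\eta)$. Then (3) holds and overflow is impossible. A feasible policy cannot admit more on average than its link offers, while $R(t)=\mu(t)$ keeps the backlog at most $\mu_{\max}$. Hence only throughput matters.

- For one link, $G(L)$ lies between $1/(1+\mu_{\max})$ and $1$ times the throughput gap.
- Our two-link examples are symmetric, with sum throughput $s\le1$. The utility is at most $2\ln(1+s/2)$, and a clairvoyant policy attains this by relabeling the links with a fair coin. So $G(L)$ is at least half the gap in sum throughput.

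## III. Resource Management with Forecasts

### A. A Frame-Based Algorithm

Fix weights $\boldsymbol w\in[0,1]^{\mathcal L}$ and a sequence of $T$ environment states. Let $J(\boldsymbol w,\boldsymbol x)$ be the maximum of $\sum_t\sum_{[n,m]}w_{[n,m]}\mu_{[n,m]}(t)$ subject to (2), starting from $\boldsymbol x\in[0,\bar X]^N$.

**Lemma 1.** *For every $T$, every state sequence and all $\boldsymbol x,\boldsymbol x'\in[0,\bar X]^N$,*

$$|J(\boldsymbol w,\boldsymbol x)-J(\boldsymbol w,\boldsymbol x')|\le C_0:=N(\delta_1+\delta_2)(\bar X+P_{\max}).$$

*Proof:* See Appendix A.

A *frame rule* allocates power over $T$ slots, looking at most $L$ slots ahead and never beyond the frame. It has *loss* $\gamma$ if it earns at least $J(\boldsymbol w,\boldsymbol x)-\gamma T-C_0$ for all $T$, $\boldsymbol w$, $\boldsymbol x$ and state sequences.

Given such a rule, choose $T$ and $V>0$, and set $\Theta=T(R_{\max}+d_{\max}\mu_{\max})$. In each frame, do the following with the backlogs observed at its start.

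- **Data admission:** Choose $R_n^c$ to maximize $VU_n^c(R)-Q_n^cR$ over $[0,R_{\max}]$.
- **Power allocation:** Set $W_{[n,m]}=\max_c[Q_n^c-Q_m^c-\Theta]^+$ and run the frame rule with $\boldsymbol w=\boldsymbol W/(g_{\max}V)$.
- **Routing:** Assign each link of positive weight to a maximizing destination. The other links carry no data.

**Lemma 2.** *The algorithm keeps all backlogs bounded and has utility at least $U^{opt}-g_{\max}\gamma-O(1/T+T/V)$. Hence $G(L)\le g_{\max}\gamma$.*

*Proof:* See Appendix B.

The algorithm needs no statistics. Unlike in [1], the battery does not limit $V$, so the error terms can be made arbitrarily small at the cost of larger data buffers.

### B. Optimality Gap for Orthogonal Links

Call a network *orthogonal* if each link rate depends only on the channel state and the link's own power, and is concave and nondecreasing in that power. It has *spread* $\kappa$ if each link has a constant $b_{[n,m]}>0$ such that its slopes lie in $[b_{[n,m]},\kappa b_{[n,m]}]$ for all states and powers. Gaussian links whose gains never vanish have finite spread. Define

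$$L^*:=\frac{\ln\kappa}{\ln(1/\eta)}.$$

**Lemma 3.** *Consider one battery obeying (2) and (3) over a finite horizon, with concave rewards $f_t(P(t))$ whose slopes lie in $[b,\kappa b]$, where $b>0$. If $L+1\ge L^*$, a policy with window $L$ attains the offline optimum on every sequence.*

*Proof:* See Appendix C.

**Proposition 1.** *Every orthogonal network satisfies*

$$G(L)\le g_{\max}N\delta_1P_{\max}\,\eta^{L+1}.$$

*If it has spread $\kappa$ and $L+1\ge L^*$, then $G(L)=0$.*

*Proof:* See Appendix C.

To show that $L^*$ is the right threshold, consider a single link with

$$\mu(t)=S(t)P(t),\qquad S(t)\ \text{i.i.d. uniform on }\{1,\kappa\},\qquad a(t)\equiv\tfrac12.\tag{4}$$

This link is critically loaded: on average, the harvest just covers peak power in the good slots.

**Proposition 2.** *For each $\kappa>1$ there are constants $c_\kappa,C_\kappa>0$ with the following property. For every $\theta\in(0,1]$ and all $\eta$ sufficiently close to $1$ (depending on $\kappa$ and $\theta$), the link (4) satisfies*

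$$c_\kappa\,\theta^2\sqrt{1-\eta}\ \le\ G\big(\lfloor(1-\theta)L^*\rfloor\big)\ \le\ C_\kappa\,\theta^2\sqrt{1-\eta}.$$

*Proof:* See Appendix D.

**Remark 1.** On this link, the algorithm of [1] can be run with a nominal capacity of order $(1-\eta)^{-1/2}$, and with its parameters $V$ and $\Gamma$ of the same order. Its bound $B/V$ is then $O(\sqrt{1-\eta})$. The bound also holds against the full battery, because the relaxed benchmark in the proof of [1, Proposition 2] does not depend on the capacity here. By Proposition 2, this order cannot be improved, even with known statistics, an arbitrarily large battery, and a perfect forecast of length $0.99L^*$.

### C. Optimality Gap under Interference

**Proposition 3.** *Every network satisfies $G(L)\le g_{\max}C_0/(L+1)$.*

*Proof:* Cut each frame into at most $T/(L+1)+1$ windows of at most $L+1$ slots. Optimize each window from the current battery levels. By Lemma 1, this earns at most $C_0$ less in each window than the frame optimum does. Apply Lemma 2. ∎

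This decay is much slower than in Proposition 1, but it cannot be improved. Consider the Gaussian interference channel

$$\mu_n=\ln\Big(1+\frac{h_nP_n}{1+9P_{3-n}}\Big),\qquad n=1,2,\tag{5}$$

in the following i.i.d. environment.

- With probability $1-p$ the slot is *ordinary*: $h_1=h_2=1$ and $a_1=a_2=1/(1+\eta)$.
- For $j=1,2$, with probability $p/2$ the slot is *special of type $j$*: $h_j=1$, $h_{3-j}=1/2$ and $a_1=a_2=1$.

**Proposition 4.** *Let $\tau$ be the least integer with $\eta^{\tau}\le\eta(1-\eta)/16$. For all $\eta,p\in(0,1)$ and $L\ge0$, the network (5) satisfies*

$$G(L)\ge\frac{\eta}{160}\,p(1-p)^{L+\tau+1}>0.$$

*In particular, $G(L)\ge\eta/(440(L+\tau+2))$ when $p=1/(L+\tau+2)$.*

*Proof:* See Appendix E.

**Remark 2.** To avoid loss, the two nodes must alternate. Leakage does not erase the information about which node holds the even slots. Without the cross gains, the same network has spread $3$, and one finite window removes the gap for every $p$.

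That example stores one bit and relies on a nonconcave sum rate. The next stores an amount of energy of order $1/(1-\eta)$, and its sum rate is concave. Two transmitters share a receiver that decodes at most one packet per slot:

$$\mu_n=\frac{h_nP_n}{\max\{1,h_1P_1+h_2P_2\}},\qquad h_n\in[0,30].\tag{6}$$

Properties 1 and 2 hold with $\delta_1=\delta_2=30$, and $\mu_1+\mu_2=\min\{1,h_1P_1+h_2P_2\}$.

**Proposition 5.** *For every $\eta\in[1/2,1)$ and $L\ge0$, there is a Markov environment in which the network (6) satisfies*

$$G(L)\ge\frac1{32\,((1-\eta)L+4)}.$$

*Proof:* See Appendix F.

**Remark 3.** If a node's gain grows by the factor $1/\eta$ per slot, its stored energy keeps its value in packets. A bounded gain must eventually drop. Before it does, the node takes over the traffic and lets its partner save its own harvest. The reserve thus passes back and forth indefinitely without loss, although no energy is transferred.

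### D. Main Theorem

Let $\mathcal C$ be the class of networks from Section II with $N\le4$, $\delta_1,\delta_2\le30$, and $P_{\max},a_{\max},R_{\max},g_{\max}\le1$. It contains (5) and (6), and $G(L)\le16$ throughout $\mathcal C$. Propositions 1–5 give the following result.

**Theorem 1.** *In the model of Section II:*

*i) Orthogonal networks have $G(L)=O(\eta^L)$, uniformly over environments. Those of spread $\kappa$ have $G(L)=0$ whenever $L+1\ge L^*$.*

*ii) For fixed $\kappa>1$ and $\theta\in(0,1]$, the i.i.d. link (4) has $G(\lfloor(1-\theta)L^*\rfloor)\asymp\theta^2\sqrt{1-\eta}$ as $\eta\to1$, with constants depending only on $\kappa$.*

*iii) For $L\ge1$, the supremum of $G(L)$ over $\mathcal C$ and all i.i.d. environments has order $1/L$, with constants depending only on $\eta$.*

*iv) For $L\ge1$ and $\eta\in[1/2,1)$, the supremum over $\mathcal C$ and all Markov environments has order $\min\{1,1/((1-\eta)L)\}$, with absolute constants.*

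## IV. Numerical Examples

The following values come from the formulas, not from simulation. Take orthogonal links with linear rates $\mu=SP$ and $S\in\{1,2\}$, so that $\kappa=2$. For the efficiencies $\eta=0.98$, $0.97$ and $0.96$ tested in [1], windows of $34$, $22$ and $16$ slots remove the gap in any topology satisfying (3).

On the link (4) with half the critical window, (12) bounds the throughput gap by $(0.043+o(1))\sqrt{1-\eta}$. Shorter forecasts can thus give a small constant, although they cannot change the order.

## V. Conclusions

The order $\sqrt{1-\eta}$ of the guarantee in [1] is optimal in the worst case, and remains so with forecasts of any fixed fraction of $L^*$ below one. A window of length $L^*$ removes the gap for orthogonal links of spread $\kappa$. Under interference, the worst-case gap decays only as $1/L$.

Our $1/L$ lower bounds choose the environment according to $L$. We do not know whether one fixed i.i.d. law can force polynomial decay. The optimal dependence on $\eta$ in Theorem 1-iii) is also open.

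## Appendix

### A. Proof of Lemma 1

Take an optimal plan from $\boldsymbol x$ and imitate it from $\boldsymbol x'$. For node $n$, let $z=x_n'-x_n$, and let $P_n$ be the planned power in the current slot.

- If $x_n'<P_n$, which requires $z<0$, the node stays silent. Its next level is at most $\eta P_{\max}+a_{\max}\le X$, and $z$ becomes $\eta(z+P_n)$.
- Otherwise, it follows the plan and spreads evenly the least extra power $\Delta\ge0$ that prevents overflow. This is feasible, because total power $\min\{x_n',P_{\max}\}$ prevents overflow. Since the original plan is feasible, $\Delta\le[z]^+$. Then $z$ becomes $\eta(z-\Delta)$.

Once $z\ge0$, it stays so. Every silent slot except the last reduces the deficit by at least the skipped power, so the skipped power totals at most $\bar X+P_{\max}$. The extra power totals at most the first nonnegative value of $z$, which is at most $\max\{\bar X,P_{\max}\}$.

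Apply Properties 1 and 2 to one node at a time. The weighted loss is at most $C_0$. Exchanging $\boldsymbol x$ and $\boldsymbol x'$ completes the proof. ∎

### B. Proof of Lemma 2

As in [2], induction gives $Q_n^c\le g_{\max}V+TR_{\max}$ at frame starts. A queue that receives routed data starts the frame more than $\Theta$ below the sender's queue, and gains at most $\Theta$. Any other queue gains only admissions, and these vanish when $Q_n^c>g_{\max}V$. Hence the backlogs are bounded and $\boldsymbol w\in[0,1]^{\mathcal L}$.

Let $\Phi(\boldsymbol w)=\mathbb E\{J(\boldsymbol w,\boldsymbol 0)\}$ for a stationary frame. Given the past, the environment can be coupled with a stationary copy so that the two agree after a time of bounded mean. Before that time, the rewards differ by at most $|\mathcal L|\mu_{\max}$ per slot. After it, Lemma 1 applies. Therefore

$$\mathbb E\{J(\boldsymbol w,\boldsymbol x)\mid\text{past}\}\ge\Phi(\boldsymbol w)-C_1,$$

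with $C_1$ independent of $T$, $\boldsymbol w$ and $\boldsymbol x$. The algorithm's $\boldsymbol w$ and $\boldsymbol x$ are functions of the past, because no frame rule looks beyond its frame.

Fix a feasible clairvoyant policy. Pass to a subsequence along which its mean admitted rates $\bar r_n^c$ and mean carried rates $\bar\mu^c_{[n,m]}$ converge. Its utility is at most $\sum U_n^c(\bar r_n^c)$, and stability makes these limits satisfy flow conservation. Write $\bar\mu=\sum_c\bar\mu^c$. Lemma 1 and flow conservation give, respectively,

$$T\sum w\bar\mu\le\Phi(\boldsymbol w)+C_0\quad\text{for all }\boldsymbol w,\qquad \sum W\bar\mu\ge\sum Q_n^c\bar r_n^c-\Theta|\mathcal L|\mu_{\max}.$$

The algorithm's rates in a frame therefore satisfy

$$\mathbb E\Big\{\sum_t\sum W\mu(t)\,\Big|\,\text{past}\Big\}\ge T\sum Q_n^c\bar r_n^c-g_{\max}V(\gamma T+2C_0+C_1)-O(T^2).$$

Iterate (1) over the frame and square. The change in $\frac12\sum(Q_n^c)^2$ is at most $O(T^2)+T\sum Q_n^cR_n^c-\sum_t\sum W\mu(t)$. The admission rule gives $Q_n^c(R_n^c-\bar r_n^c)\le V[U_n^c(R_n^c)-U_n^c(\bar r_n^c)]$. So the conditional drift is at most

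$$VT\sum\big[U_n^c(R_n^c)-U_n^c(\bar r_n^c)\big]+g_{\max}V(\gamma T+2C_0+C_1)+O(T^2).$$

Average over frames, divide by $VT$, and apply Jensen's inequality. Letting $V\to\infty$ and then $T\to\infty$ gives $G(L)\le g_{\max}\gamma$. ∎

### C. Proofs of Lemma 3 and Proposition 1

Let $v_t$ be the offline value function on $[0,X]$, with $v_T=0$. Put $F_t(y)=v_{t+1}(\eta y+a(t))$ for $0\le y\le(X-a(t))/\eta$. Then

$$v_t(x)=\max_{P+y=x}\,[f_t(P)+F_t(y)].$$

These functions are concave. The maximum is attained by allocating $x$ to $f_t$ and $F_t$ in decreasing order of slope, and we break ties in favor of $f_t$.

For a concave function $g$, let $D[g](\lambda)$ be the length of the interval on which $g'>\lambda$. Then

$$D[v_t](\lambda)=\min\{X,\ D[f_t](\lambda)+D[F_t](\lambda)\},$$

$$D[F_t](\lambda)=\eta^{-1}\big[D[v_{t+1}](\lambda/\eta)-a(t)\big]^+.$$

Backward induction gives $D[v_t](\lambda)=0$ for $\lambda\ge\kappa b$. If $\lambda\ge b$, then $\lambda\eta^{-(L+1)}\ge\kappa b$. The recursion thus computes $D[F_t](\lambda)$ from slots $t,\dots,t+L$ alone.

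The parts of $F_t$ with slope at most $b$ receive energy only after $P$ has reached $P_{\max}$. Hence the optimal $P$ depends on $F_t$ only through $D[F_t](\lambda)$ for $\lambda\ge b$. This proves Lemma 3.

In an orthogonal network, the weighted problem separates across nodes. Let $f_t(P)$ be the best weighted rate of node $n$ at total power $P$. This function is concave.

Under spread $\kappa$, its slopes lie in $[b,\kappa b]$ with $b=\max_mw_{[n,m]}b_{[n,m]}$. Indeed, no weighted slope exceeds $\kappa b$, and the maximizing link alone offers slope at least $b$ up to $P_{\max}$. If $b=0$, every feasible action is optimal. So Lemma 3 gives a frame rule of loss zero.

In general, the slopes of $f_t$ lie in $[0,\delta_1]$. Raise every slope below $b=\delta_1\eta^{L+1}$ to $b$. This preserves concavity and increases $f_t$ by an amount in $[0,bP_{\max}]$. Lemma 3 applies to the new rewards with $\kappa=\eta^{-(L+1)}$, and gives a frame rule of loss $NbP_{\max}$. Lemma 2 completes the proof. ∎

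### D. Proof of Proposition 2

Write $\epsilon=1-\eta$ and $L=\lfloor(1-\theta)L^*\rfloor$. We work on slots $1,\dots,T$ and let $T\to\infty$ first. Finite-horizon policies can be concatenated, since leftover energy is harmless. It therefore suffices to bound the expected regret per slot against the finite-horizon offline optimum.

**1) A regret identity.** Let $y_t=x(t)-P(t)$. In a good slot, set $\zeta_t=-1/2$, $u_t=1-P(t)$ and $d_t=0$. In a bad slot, set $\zeta_t=1/2$, $u_t=0$ and $d_t=P(t)$. Call $u_t$ a *purchase* and $d_t$ a *sale*. Then

$$y_t=\eta y_{t-1}+\zeta_t+u_t-d_t,\qquad y_0=0,\tag{7}$$

and maximizing throughput means minimizing the cost $\sum_t(\kappa u_t-d_t)$.

Relax this to the linear program with constraints (7) and $u,d,y\ge0$. Its optimal dual variables satisfy $1\le\lambda_t\le\kappa$ and $\lambda_t\ge\eta\lambda_{t+1}$ for $t\le T$, where $\lambda_{T+1}=0$. By complementary slackness, every optimal solution obeys:

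- (a) If $u_t^*>0$, then $\lambda_t=\kappa$ and $y_t^*=d_t^*=0$.
- (b) If $d_t^*>0$, then $\lambda_t=1$ and $y_{t-1}^*=u_t^*=0$.
- (c) If $y_t^*>0$, then $\lambda_{t+1}=\lambda_t/\eta$. Hence $y^*$ is never positive in more than $L^*$ consecutive slots.

By (a), (b) and (7), $u_t^*\le[-\zeta_t]^+$ and $d_t^*\le[\zeta_t]^+$. So the relaxed optimum is feasible for the link. By strong duality, the regret of any policy equals

$$\sum_t\big[(\kappa-\lambda_t)u_t+(\lambda_t-1)d_t+(\lambda_t-\eta\lambda_{t+1})y_t\big],\tag{8}$$

and every term is nonnegative.

**2) Two futures.** For the lower bound, monotonicity of $G$ lets us assume $\theta\le1/2$. Set $k=\lfloor\theta L^*/5\rfloor$ and $K=\sqrt k$, so that $5k+L\le L^*$.

Divide time into blocks of $4k$ slots, ignoring those that end within $L^*+1$ slots of $T$. Move the time origin to the start of one block, and put $Z_t=\sum_{j=1}^t\eta^{-j}\zeta_j$. Every solution of (7) satisfies

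$$\eta^{-t}y_t-\eta^{-s}y_s=Z_t-Z_s+\sum_{s<j\le t}\eta^{-j}(u_j-d_j).\tag{9}$$

Let $\psi$ be piecewise linear, with values $0,0,4,4,7$ at the points $0,1,2,3,4$. Define the events:

- $\mathcal A_1$: $|Z_t/K-\psi(t/k)|<1$ for $0\le t\le4k$.
- $\mathcal A_2$: $Z_t-Z_{4k}>-K$ for $4k\le t\le4k+L$, and $0<Z_{4k+L}-Z_{4k}<K$.
- $\mathcal D$: $Z_{5k+L}-Z_{4k+L}<-10K$.
- $\mathcal F$: $Z_t-Z_{4k+L}>-K$ for $4k+L\le t\le4k+L^*$.

Let $\mathcal A=\mathcal A_1\cap\mathcal A_2$. Each of $\mathcal D$ and $\mathcal F$ is independent of the information that determines $\mathcal A$ and the policy's actions through slot $4k$.

*Claim 1: On $\mathcal A\cap\mathcal D$, we have $\lambda_s\ge\eta^{-k}$ for all $k<s\le4k$.*

Suppose $\lambda_s<\eta^{-k}$. By (c), $y^*$ vanishes somewhere in $[s-k,s-1]$. Let $r$ be the last such slot. By (a), there is no purchase in $(r,s)$. Nor is there one in $[s,5k+L]$, since that would give $\lambda_s\ge\kappa\eta^{4k+L}\ge\eta^{-k}$. Hence (9) yields $Z_{5k+L}\ge Z_r$. But $Z_{5k+L}<-K<Z_r$ on this event, a contradiction.

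*Claim 2: On $\mathcal A\cap\mathcal F$, we have $\lambda_s=1$ for some $3k<s\le4k$.*

Otherwise, by (b), there is no sale in $(3k,4k]$. On this event, $Z_t>5K>Z_{3k}$ for $4k\le t\le4k+L^*$. So (9) gives $y^*_{4k}>0$, and (b) excludes a sale in the next slot. By induction, $y_t^*>0$ throughout this range. This contradicts (c).

Now let $\sigma=\sum_{k<t\le4k}\eta^{-t}d_t$ for the online policy. Note that $\eta^{-t}\le\kappa$ within the block.

If $\sigma\ge K$, Claim 1 shows that on $\mathcal A\cap\mathcal D$ the block contributes at least $(\eta^{-k}-1)K/\kappa\ge\epsilon kK/\kappa$ to (8).

If $\sigma<K$, then on $\mathcal A$, (9) gives $y_t\ge K/\kappa$ for $2k\le t\le4k$, because $Z_t-Z_k>2K$ there. On $\mathcal A\cap\mathcal F$, take $s$ from Claim 2. Then

$$\sum_{t=2k}^{s-1}(\lambda_t-\eta\lambda_{t+1})=\lambda_{2k}-\lambda_s+\epsilon\sum_{t=2k+1}^{s}\lambda_t\ge\epsilon k,$$

so the block again contributes at least $\epsilon kK/\kappa$.

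The throughput gap is therefore at least

$$\frac{\epsilon\sqrt k}{4\kappa}\,\Pr(\mathcal A_1)\Pr(\mathcal A_2)\min\{\Pr(\mathcal D),\Pr(\mathcal F)\}.\tag{10}$$

**3) The probabilities.** Let $\eta\to1$. By the functional central limit theorem for bounded independent summands, $Z_{\lfloor sk\rfloor}/K$ converges to a Brownian motion with variance rate $\frac14\kappa^{2\theta s/5}$. For $s\le4+5/\theta$, this rate lies in $[1/4,\kappa^3/4]$.

In the limit, $\mathcal A_1$, $\mathcal D$ and $\mathcal F$ concern intervals of lengths $4$, $1$ and $5$. Their limiting probabilities have positive lower bounds depending only on $\kappa$. For $\mathcal A_1$ this follows from the Cameron–Martin theorem, since in Brownian time the tube has bounded duration and its center has bounded slope.

The event $\mathcal A_2$ concerns an interval of total variance $v\in[1,5\kappa^3/(4\theta)]$. By the reflection principle, its limiting probability is

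$$\int_0^1\frac{e^{-z^2/(2v)}-e^{-(z+2)^2/(2v)}}{\sqrt{2\pi v}}\,dz\ \ge\ c\,v^{-3/2}$$

for an absolute $c>0$. This is at least a constant depending on $\kappa$ times $\theta^{3/2}$. Since $k\sim\theta\ln\kappa/(5\epsilon)$, (10) gives the lower bound.

**4) The upper bound.** First let $\theta\le1/2$. Put $\kappa'=\eta^{-(L+1)}$, which is at most $\kappa$ when $\eta$ is near $1$. By Lemma 3, window $L$ suffices to follow a solution $(u',d',y')$ that is optimal for purchase price $\kappa'$. By that optimality, its regret at the true price is at most

$$(\kappa-\kappa')\sum_t(u_t'-u_t^*).\tag{11}$$

Fix $t>L^*+1$, and define

$$A_j=\sum_{i=0}^{j-1}\eta^i\zeta_{t-i},\qquad q(H)=\mathbb E\Big[-\max_{1\le j\le H}A_j\Big]^+.$$

Suppose $u_t'>0$. By (a) for the price $\kappa'$, we have $y'_t=0$, and the dual variables in slots $t-L,\dots,t$ are at least $\kappa'\eta^L>1$. These slots contain no sale, so $0\ge A_j+u_t'$ for all $1\le j\le L+1$. Thus $\mathbb E\{u_t'\}\le q(L+1)$.

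For the true optimum, take the least $j\ge1$ with $y^*_{t-j}=0$. By (c), $j\le\lfloor L^*\rfloor+1$. By (a), $0\le y_t^*\le A_j+u_t^*$. Thus $\mathbb E\{u_t^*\}\ge q(\lfloor L^*\rfloor+1)$.

To evaluate $q$, extend $\zeta$ to a two-sided i.i.d. sequence and let $m(H)=\mathbb E\max_{0\le j\le H}A_j$, with $A_0=0$. Splitting off the first step gives $\mathbb E\max_{1\le j\le H}A_j=\eta\,m(H-1)$. Hence $q(H)=m(H)-\eta\,m(H-1)$, and

$$\sqrt\epsilon\,\eta^{-H}m(H)=\sum_{h=1}^H\big(\eta^{-h}-\eta^{-(h-1)}\big)\frac{q(h)}{\sqrt\epsilon}.$$

Let $\eta^{-H}\to s>1$. The functional central limit theorem gives $m(H)\sim\sqrt{2\operatorname{Var}(A_H)/\pi}$, with uniform integrability supplied by Doob's inequality. So the left side tends to

$$\Psi(s)=\sqrt{(s^2-1)/(4\pi)}.$$

Since $q$ is nonincreasing, the right side interpolates to a concave function of $\eta^{-H}$. Slopes of concave functions converge wherever the limit is differentiable, so $q(H)/\sqrt\epsilon\to\Psi'(s)$. By (11), the throughput gap is at most

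$$\Big[(\kappa-\kappa^{1-\theta})\big(\Psi'(\kappa^{1-\theta})-\Psi'(\kappa)\big)+o(1)\Big]\sqrt\epsilon.\tag{12}$$

This is at most $C_\kappa\theta^2\sqrt\epsilon$, because $\Psi''$ is bounded on $[\sqrt\kappa,\kappa]$.

For $\theta>1/2$, use the causal policy that never sells, so that $y_t=[\eta y_{t-1}+\zeta_t]^+$. Then $\mathbb E\{y_t^2\}\le1/(4(1-\eta^2))$. By (7), its mean purchase rate is $\epsilon$ times its mean level, so its mean cost is at most $\kappa\sqrt\epsilon/2$. Summing (7) also shows that every policy has nonnegative expected cost. The gap is thus at most $\kappa\sqrt\epsilon/2\le2\kappa\theta^2\sqrt\epsilon$. ∎

### E. Proof of Proposition 4

Put $\alpha=1/(1+\eta)$. Call $\ell=\ln2-\mu_1-\mu_2$ the *loss* of a slot. Call the node with the larger power the *leader*, with ties going to node 1.

**1) A bound on the loss.** Let $u\ge v$ be the two powers. We claim that

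$$\ell\ge\tfrac14(1-u+v).\tag{13}$$

It suffices to treat $h_1=h_2=1$. Put $s_1=u/(1+9v)$ and $s_2=v/(1+9u)$. Then $1-s_1\ge1-u+9uv/(1+9u)$ and $s_2(1+s_1)\le v(1+u)/(1+9u)$. Hence

$$2-(1+s_1)(1+s_2)\ge1-u+v\,\frac{8u-1}{1+9u}\ge\frac{1-u+v}2.$$

The last step is equivalent to $(1-u)(1+9u)\ge v(3-7u)$. This is clear for $u\ge3/7$. Otherwise it follows from $v\le u$ and $1+5u-2u^2>0$. The inequality $-\ln y\ge1-y$ now gives (13).

**2) The clairvoyant policy.** After a special slot, both batteries hold at least $1$. Since $\eta+\alpha\ge1$ and $\eta\alpha+\alpha=1$, the nodes can alternate at peak power starting with either one. Choose the start so that the node with the stronger channel transmits in the next special slot. The loss is then zero after the first special slot.

**3) Policies with window $L$.** Suppose slot $t$ is special and the preceding $L+\tau+1$ slots are ordinary. Suppose also that the total loss over these slots and slot $t$ is at most $\beta=\eta/40$. By (13), each leader uses power at least $1-4\beta$, and the other node uses at most $4\beta$.

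Let $z=x_1+x_2-1-\alpha$. In an ordinary slot $s$,

$$z(s+1)=\eta\big(z(s)+1-P_1(s)-P_2(s)\big)\le\eta\big(z(s)+4\ell(s)\big).$$

Since $z\le2/(1-\eta)$ always, we get $z(s)\le\eta/8+4\beta$ for $t-L-1\le s<t$.

In such a slot, each battery holds at least $\alpha$, so the leader holds at most $1+z(s)$. Its next level is at most $\alpha+\eta/8+8\beta$. This is less than $1-4\beta$, because $\eta/8+12\beta<\eta/2<1-\alpha$. Hence the leaders alternate from slot $t-L-1$ through slot $t$.

The leader in slot $t$ must have the stronger channel. Otherwise, $\ell(t)\ge\ln(4/3)-4\beta>\beta$.

However, the leader in slot $t-L-1$ is chosen independently of the type of slot $t$. So, given the pattern of ordinary slots followed by a special one, the total loss exceeds $\beta$ with probability at least $1/2$.

The pattern has probability $p(1-p)^{L+\tau+1}$ at each $t$, and its occurrences are disjoint. The gap in sum throughput is thus at least $\frac\beta2\,p(1-p)^{L+\tau+1}$, and $G(L)$ is at least half of this. For $p=1/(L+\tau+2)$, use $(1-p)^{L+\tau+1}\ge1/e$. ∎

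### F. Proof of Proposition 5

Let $M=\lceil1/\ln(1/\eta)\rceil$ and $k=\lfloor L/M\rfloor+1$. Since $\eta\ge1/2$, we have $e\le\eta^{-M}\le2e$ and $1/(1-\eta)\le2M$.

**1) The environment.** Time consists of independent episodes. Each begins with a pause of $4M$ or $4M+1$ slots, chosen by a fair coin, in which both gains are zero. Rounds $0,1,\dots,k+1$ follow, each of $M$ slots.

In each round, one node is the *collector* and the other is the *holder*. The roles swap between rounds, and a fair coin assigns them in round $0$. In slot $s=0,\dots,M-1$ of a round, set

$$\pi_n=\eta^{-s}\ \text{ for the collector},\qquad \pi_n=\eta^{-M-s}\ \text{ for the holder}.$$

Thus $1\le\pi_n\le4e^2<30$. The gains are $h_n=\pi_n/2$ in round $0$, and $h_n=\pi_n$ in later rounds.

Say that node $n$ holds $\pi_nx_n$ *tokens* and spends $\pi_nP_n$ of them. It receives one token in slot $t$ if $a_n(t-1)=1/\pi_n(t)$.

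The collector receives one token in every slot of rounds $0,\dots,k$. A further fair coin makes the episode *wet* or *dry*. In round $k+1$, the collector receives one token per slot if the episode is wet, and none if it is dry. There are no other harvests.

The state records the position in the episode and the roles. It also records this last coin, from the final slot of round $k$ onward. The resulting finite Markov chain is irreducible, and the two pause lengths make it aperiodic.

By (2), unspent tokens are multiplied by $\eta\pi_n(t+1)/\pi_n(t)$ between slots. This factor equals $1$ within a round and when a collector becomes the holder. It is less than $1$ when a holder becomes the collector.

A token delivers at most half a packet in round $0$, and at most one packet later. Spending one token needs power at most $1$.

**2) The clairvoyant policy.** In a wet episode, the collector spends every token on receipt. This delivers $M/2+(k+1)M$ packets.

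In a dry episode, the collector saves every token, and the holder spends one per slot in rounds $1,\dots,k+1$. No token is lost, so this delivers $(k+1)M$ packets.

The mean is $(k+1)M+M/4$.

**3) Policies with window $L$.** Each battery holds at most $2M$ when the pause begins. Energy from earlier episodes is therefore worth at most $2Me^{-4}(1+2e)<M/4$ tokens at the start of round $0$.

Let $\sigma$ be the number of tokens spent in round $0$. Since $L<kM$, it is independent of whether the episode is wet.

- In a wet episode, the receiver limits the throughput to $\sigma/2+(k+1)M$.
- In a dry episode, the token supply limits it to $\sigma/2+(k+1)M+M/4-\sigma$.

The mean is at most $(k+1)M+M/8$, whatever the policy does.

The expected shortfall is thus at least $M/8$ per episode. An episode has at most $(k+6)M+1\le L+8M$ slots. Hence

$$G(L)\ge\frac{M}{16(L+8M)}\ge\frac1{32\,((1-\eta)L+4)}.\qquad∎$$
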